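# Dynamic certificates for rank profiles, determinants and inverses

Claude

*Autonomous unpublished manuscript*

## Abstract

We give interactive certificates for an $n\times n$ matrix that is modified one entry at a time. After each update the Verifier obtains the rank, the row and column rank profiles and the determinant. He may also request entries of the inverse when it exists. Over any field and for any fixed $\varepsilon>0$, an update costs, in the worst case, polylogarithmic communication, $O(n^{\varepsilon})$ field operations for the Verifier and $O(n^{1.41})$ for the Prover. The setup costs them $O(n^{2+\varepsilon})$ and $O(n^{\omega+\varepsilon})$ respectively, and both use $O(n^{2+\varepsilon})$ memory.

The Prover thus spends less time than it takes to read the matrix. Up to $\varepsilon$, her exponent is that of the dynamic inverse algorithm of van den Brand, Nanongkai and Saranurak, which certifies nothing. The error per update is an arbitrary inverse polynomial. It relies on no cryptographic assumption and no secret, and it holds against an unbounded Prover who also chooses the updates. As applications we certify the rank profile matrix row by row and, for updates independent of the Verifier's coins, reachability and maximum matching size in dynamic graphs.

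## 1 Introduction

An interactive certificate [9] lets a *Verifier* check a result supplied by an untrusted *Prover* for less than the cost of computing it. Dumas, Lucas and Pernet [11] designed such certificates for the rank profiles and the determinant; see also their journal version with Kaltofen [10]. These use $O(n)$ communication and a constant number of matrix-vector products. For a single matrix the Verifier can hardly do better, since he must read it.

Many computations involve a long sequence of matrices $A_t=A_0+\sum_{s\le t}u_sv_s^T$, in which each term changes one entry. Let $U$ have columns $u_s$ and let $V$ have rows $v_s^T$. Then $\det A_t$ is the leading principal minor of order $n+t$ of

$$
\begin{bmatrix}A_0&U\\-V&I\end{bmatrix}.
\tag{1}
$$

When all the $A_t$ are non-singular, the LDUP certificate of [11] therefore certifies the whole history with $O(1)$ extra field elements per update. However, its challenges must be revealed from the last index to the first, so it cannot start before the history has ended. A client who has to act on each answer needs it certified at once. We show that this is possible at a very small cost per update, with a Prover who keeps the speed of a dynamic algorithm.

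A *dynamic certificate* begins with a *setup* on an initial matrix known to both parties. Updates and queries are then announced to both, one at a time. After each of them the parties interact, and the Verifier either outputs a result or rejects and stops. Fix any constant $c$.

- The certificate is *sound* if the probability of a wrong output during the setup and the first $T$ operations is at most $(T+1)n^{-c}$. The adversary plays the Prover, chooses the operations adaptively, has unlimited computing power, and sees the Verifier's memory and past coins.
- It is *complete* if the honest Prover is rejected with at most the same probability, again for adaptively chosen operations.

Let $\omega(a,b,d)$ be the exponent of the product of an $n^a\times n^b$ by an $n^b\times n^d$ matrix, let $\omega=\omega(1,1,1)$, and put

$$
\rho=\min_{0\le\alpha\le\beta\le1}\ \max\{\alpha+\beta,\ \ \omega(1,\alpha,\beta)-\alpha,\ \ \omega(1,1,\beta)-\beta\}.
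\tag{2}
$$

Improving on Sankowski [21, 22], van den Brand, Nanongkai and Saranurak [5] maintain the inverse, the determinant and the rank with this update exponent, and they obtain $\rho\le1.407$. A recent preprint gives $\rho<1.31$ in characteristic zero [24, §7]. Rank-sensitive algorithms that also maintain a basis appear in [4]. None of these algorithms comes with a proof of its answers.

Table 1 lists what known certificates provide. In its last line, the Verifier maintains $r^TA$ for a secret vector $r$ and uses it to check a full column of $A^{-1}$ at each update. Table 2 lists our results.

| Approach | Prover | Communication | Verifier |
|---|---|---|---|
| Dynamic algorithm [5] | $O(n^{\rho+\varepsilon})$ | none | no verification |
| New run of [10, 11] | $O(n^{\omega+\varepsilon})$ | $O(n)$ | $O(n^2)$ |
| New run of [14] | $n^{O(1)}$ | polylog | $n^2\,$polylog |
| Freivalds' test [13], non-singular case | a column of $A^{-1}$ | $O(n)$ | $O(n)$, with a secret |

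*Table 1: Cost per update of known approaches, for a dense matrix.*

| Certified object | Section | Prover | Communication | Verifier |
|---|---|---|---|---|
| Entries of the inverse | 3.3 | $O(n^{\rho+\varepsilon})$ | polylog | $O(n^\varepsilon)$ |
| Rank, rank profiles, determinant | 4.2 | $O(n^{\rho+\varepsilon})$ | polylog | $O(n^\varepsilon)$ |
| Rank profile matrix, rows given in order | 4.3 | $O(n^{\rho+\varepsilon})$ | polylog | $O(n^\varepsilon)$ |

*Table 2: Worst-case cost per entry update in this paper, after the setup. The degree of the polylogarithm depends on $\varepsilon$.*

To our knowledge, no earlier unconditionally sound protocol for these problems has both a sublinear Verifier and a subquadratic Prover per update. Memory delegation [7] handles changing data under cryptographic assumptions. Streaming interactive proofs [8] are unconditional, but each query uses up a secret and makes the Prover pass over the data. Non-interactive proofs for dynamic problems, with a deterministic Verifier, are studied in [3].

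The construction overcomes three obstacles.

1. A fresh challenge normally forces both parties to pass over the data. We use the encoding of [1], the sum-check protocol [19] and Thaler's protocol for matrix products [23], composed in the manner of [14]. We draw all challenges from a small grid on which the encodings have been tabulated. A run then costs the Prover about $n$ operations, and the tables can be reused.
2. The state of a dynamic algorithm depends on all its earlier states. We cut the history into $O(\log n)$ blocks of geometrically growing size, as in the logarithmic method [2, 20], which was applied to codes in [6]. Block elimination on (1) then takes polylogarithmically many matrix operations. The Prover maintains their operands with two thresholds, as in [5].
3. The diagonal blocks must be inverted, and elimination is sequential. But a block of order $k$ is renewed only once in $\Theta(k)$ updates, so the Verifier can afford a message of size $O(k)$ about it, as in [11]. Such a message suffices to express the inverse with $O(\log k)$ products.

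Time counts operations in the field $\mathbb F$ and on words of $O(\log n)$ bits. Memory and communication count field elements and words. We assume that a set of polynomially many elements of $\mathbb F$ is available for sampling. A smaller field is replaced by an extension of degree $O(\log n)$, which changes no result and costs a polylogarithmic factor.

Indices start at $0$, and $e_a$ is the $a$-th unit vector. The *column rank profile* of $A$ is the set of columns that are not linear combinations of earlier ones. The *row rank profile* is that of $A^T$. The *rank profile matrix* $\mathcal R_A$ is the partial permutation matrix whose leading submatrices have the same ranks as those of $A$.

## 2 Reusable certificate toolbox

### 2.1 Tabulated extensions

In Sections 2 and 3, $n$ is a sufficiently large power of two, and all matrices have at most $12n$ rows and columns. Fix a small $\delta>0$. Let $\lambda=(\log_2n)^6$, let $h$ be the least power of two with $h\ge\lambda^{1/\delta}$, and let $m$ be the least integer with $h^m\ge12n$. Then $h$ is polylogarithmic and $\lambda^m\le(12nh)^\delta$. We write $O^*(f)$ for $O(f\,n^{O(\delta)})$, with an absolute constant in the exponent. This notation also absorbs the slack in the definition of the multiplication exponents.

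Fix sets $H\subset S\subset\mathbb F$ with $|H|=h$ and $|S|=\lambda h$. We identify the digits $0,\dots,h-1$ with the elements of $H$, and hence the integers below $h^m$ with $H^m$. Let $(\ell_\eta)_{\eta\in H}$ be the Lagrange basis for the nodes $H$, and put $\ell_a(x)=\prod_{i=1}^m\ell_{a_i}(x_i)$ for $a\in H^m$. The *extension* of a matrix $B$ is

$$
\widetilde B(x,y)=\sum_{a,b}B[a,b]\,\ell_a(x)\,\ell_b(y).
$$

It has degree less than $h$ in each of its $2m$ variables. On $H^m\times H^m$ it agrees with $B$ padded with zeros. A *table* of $B$ is a data structure that returns $\widetilde B(x,y)$, for any $x,y\in S^m$, in polylogarithmic time.

**Lemma 1.** *A table of a $p\times q$ matrix can be built in time $O^*(pq)$.*

*Proof.* Let $m_1,m_2$ be minimal with $h^{m_1}\ge p$ and $h^{m_2}\ge q$. The first $m-m_1$ digits of every row index are zero, so they contribute a common factor $\prod_i\ell_0(x_i)$. The same holds for the columns. The remaining factor is a polynomial in $m_1+m_2$ variables, known on $H^{m_1+m_2}$. Extend it to $S^{m_1+m_2}$ by interpolation, one variable at a time. Each stage produces at most $h^2pq\,\lambda^{2m}$ values, at $O(h)$ operations each. ∎

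### 2.2 Weighted sum-check

Let $\Phi$ be a polynomial of degree at most $d<|S|$ in each of $p$ variables, and let $w_1,\dots,w_p:H\to\mathbb F$. Protocol 1, from [19], reduces the claim

$$\sum_{a\in H^p}w_1(a_1)\cdots w_p(a_p)\,\Phi(a)=\sigma$$

to a claim about one value of $\Phi$. Each $g_i$ is sent as its values at $d+1$ fixed points of $S$.

| Prover | | Verifier |
|---|:-:|---|
| | **for** $i=1,\dots,p$ | |
| $g_i(X)=\sum_{a_{>i}\in H^{p-i}}\big(\prod_{l>i}w_l(a_l)\big)\,\Phi(r_{<i},X,a_{>i})$ | $\xrightarrow{\ g_i\ }$ | $\sum_{\eta\in H}w_i(\eta)g_i(\eta)\overset?=\sigma$ |
| | $\xleftarrow{\ r_i\ }$ | $r_i$ uniform in $S$; $\ \sigma\leftarrow g_i(r_i)$ |
| | **end** | Return the claim $\Phi(r)=\sigma$ |

*Protocol 1: Weighted sum-check.*

**Lemma 2.** *With an honest Prover, Protocol 1 turns a true claim into a true claim. With any Prover, it turns a false claim into a true one with probability at most $pd/|S|$. This holds for each of several instances run simultaneously with the same $r$.*

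*Proof.* The correct polynomial $g_i$ passes the test exactly when the current claim is true. If that claim is false, an accepted polynomial differs from the correct one, and the two agree at $r_i$ with probability at most $d/|S|$. ∎

### 2.3 Matrix programs

A *program* is a sequence of matrices, called *gates*. Each gate is a leaf, the transpose of an earlier gate, or the sum, difference or product of two earlier gates. There are two kinds of leaves.

A *plain leaf* is a matrix whose extension the Verifier evaluates himself.

A *list leaf* is a matrix $C$ with $p$ rows, described by a $p\times w$ array $\gamma$ of values and a $p\times w$ array $\pi$ of column indices. Row $a$ of $C$ is $\sum_{s<w}\gamma[a,s]\,e_{\pi[a,s]}^T$. For $1\le i\le m$ and $\xi\in S$, let $E_{i,\xi}$ be the $p\times w$ matrix whose $(a,s)$ entry is $\ell_\eta(\xi)$, where $\eta$ is the $i$-th digit of $\pi[a,s]$. For $y\in S^m$ put $\Phi_y=\widetilde\gamma\cdot\prod_{i=1}^m\widetilde E_{i,y_i}$. This polynomial has degree at most $(m+1)(h-1)$ in each variable, and

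$$
\widetilde C(x,y)=\sum_{a,s\in H^m}\ell_a(x)\,\Phi_y(a,s).
\tag{3}
$$

For $a,y\in S^m$ we also put $\Psi(a,y)=\sum_{s\in H^m}\Phi_y(a,s)$. Only the terms with $s<w$ can be nonzero.

The Verifier is *prepared* if he has tables of the plain leaves and of the matrices $\gamma$ and $E_{i,\xi}$ of the list leaves. The Prover is *prepared* if she has the same tables, together with:

- tables of all leaves and of both operands of every product;
- all values of $\Psi$, for each list leaf with $w>1$.

A *claim* on a gate $B$ is an equation $\widetilde B(z)=\sigma$ with $z\in S^{2m}$.

> Visit the gates from last to first. At a gate $B$ with pending claims:
>
> 1. Run Protocol 1 simultaneously on all its claims, with $\Phi=\widetilde B$ and, for the claim at $z$, the weights $w_i(\eta)=\ell_\eta(z_i)$. The Verifier checks that the resulting values coincide. One claim $\widetilde B(x,y)=\sigma$ remains.
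> 2. Treat this claim according to the gate.
>    - *Plain leaf.* The Verifier checks it.
>    - *List leaf.* Run Protocol 1 on (3). The Verifier checks the resulting value of $\Phi_y$.
>    - *Transpose.* Pass the claim to the operand, with $x$ and $y$ exchanged.
>    - *$B=B_1\pm B_2$.* The Prover claims values for $\widetilde B_1(x,y)$ and $\widetilde B_2(x,y)$. The Verifier checks that they combine to $\sigma$.
>    - *$B=B_1B_2$.* Run Protocol 1 on $\sum_{b\in H^m}\widetilde B_1(x,b)\widetilde B_2(b,y)=\sigma$. The Prover claims values for $\widetilde B_1(x,r)$ and $\widetilde B_2(r,y)$. The Verifier checks that their product is the value returned by Protocol 1.

*Protocol 2: Claims on a program.*

**Theorem 1.** *Consider a program with $g=O(\log^3n)$ gates, at most $g$ initial claims, and prepared parties. Protocol 2 is perfectly complete. If some claim is false, it accepts with probability $O(1/\log n)$. The communication and the Verifier time are polylogarithmic, and the Prover time is $O^*(n)$. The same preparation serves for any number of runs.*

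*Proof.* If the Prover is honest and the initial claims are true, every claim produced is true and every test passes.

Suppose that some pending claim is false. If the visited gate carries no false claim, that claim stays pending. Otherwise, by Lemma 2, the visit ends in a rejection or creates a false claim on an earlier gate, except with probability

$$
\frac{2m(h-1)+2m(m+1)(h-1)}{|S|}\le\frac{6m^2}{\lambda}.
$$

No claim is pending at the end, so the Verifier accepts with probability at most $6gm^2/\lambda=O(1/\log n)$. This argument uses only the coins of the current run.

For the costs, each gate creates at most two claims. There are thus $O(g)$ instances of Protocol 1, each of polylogarithmic cost for the Verifier. The Prover evaluates the extension of a product at a point of $S^{2m}$ with $O(h^m)=O^*(n)$ table accesses. One pass through the program, at $(x,y)$ and $(y,x)$, then evaluates any gate in time $O^*(n)$. Her messages are obtained as follows.

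- In step 1, $g_i(X)=\widetilde B(r_{<i},X,z_{>i})$, which requires $h$ such evaluations.
- For a product, each value of $g_i$ is a sum of at most $h^m$ products of table entries.
- For a list leaf, each value in the first $m$ rounds is a weighted sum of at most $h^m$ values of $\Psi$. These are stored if $w>1$, and are single values of $\Phi_y$ if $w=1$. Each value in the last $m$ rounds is a sum of at most $h^m$ values of $\Phi_y$. ∎

### 2.4 Sparse matrices

The Verifier cannot afford a table of a large matrix with few nonzero entries. List leaves avoid it.

**Lemma 3.** *Let $E$ have at most $6n$ rows and columns, and be given as a sum of $k$ single entries, with $1\le k\le6n^2$. Then $E$ is the last gate of a program with four gates. The Verifier prepares this program in time $O^*(k)$, and the Prover in time $O^*(kn)$ and memory $O^*(n^2)$.*

*Proof.* Put $w=\lceil k/(6n)\rceil$. Sort the entries by row, and cut each nonempty row into groups of $w$ entries, padding its last group with zeros. The number $p$ of groups satisfies $p\le k$, $p\le k/w+6n\le12n$ and $pw\le k+6n(w-1)\le2k$.

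Let row $a$ of $C$ be the sum of group $a$. Let row $a$ of $R$ be the unit vector that indicates the row from which this group came. Then $E=R^TC$, and $R$ and $C$ are list leaves of widths $1$ and $w$.

By Lemma 1, the Verifier's tables cost $O^*(pw)=O^*(k)$, and the tables of $R$ and $C$ cost $O^*(pn)$. If $w>1$, then $w=O(k/n)$, so the $O^*(n^2)$ values of $\Psi$ cost $O^*(n^2w)=O^*(kn)$. ∎

A *sparse* matrix will always be represented in this way.

### 2.5 Inverse with linear advice

The next lemma uses the classical factorization of an inverse through Krylov and Hankel matrices [12, 17], Wiedemann's diagonal preconditioner [25], and displacement rank [16]. The Prover supplies the structured part, so the program contains no division.

**Lemma 4.** *For $k\le6n$ there is a sequence $\mathrm{Inv}$ of $O(\log n)$ gates with the following properties. Its inputs are a $k\times k$ gate $B$ and a constant number of sparse matrices, with $O(k)$ entries in all. Some of these matrices are fixed; the others form the* advice*. If $B$ is non-singular, some advice makes the last gate equal to $B^{-1}$.*

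*Given such a $B$, the Prover finds this advice and prepares in time $O^*(k^\omega+kn)$. She fails with probability at most $n^{-c}$, for any prescribed constant $c$. Given the advice, the Verifier prepares in time $O^*(k)$.*

*Proof.* Elimination [15] gives a permutation matrix $\Pi$ such that all leading principal minors of $B\Pi$ are nonzero. Let $N=\Pi\,\mathrm{Diag}(y_1,\dots,y_k)$ and $C=BN$.

The discriminant of the characteristic polynomial of $C$ is a nonzero polynomial in $y$. Indeed, at $y_k=0$ the eigenvalues of $C$ are $0$ and those of its leading block of order $k-1$. For generic $y_1,\dots,y_{k-1}$ the latter are nonzero, and they are distinct by induction.

For vectors $u,v$, let $K$ have columns $C^iv$ and let $K'$ have rows $u^TC^i$, for $0\le i<k$. Let $\Omega$ be the reversal permutation, and put

$$T=K'CK\Omega .$$

This is the Toeplitz matrix with entries $u^TC^{k+i-j}v$. Over the algebraic closure, we can give $C$ distinct nonzero eigenvalues and then choose $u,v$ that make $K$ and $K'$ non-singular. So $\det T$ is a nonzero polynomial in $y,u,v$, of degree at most $k^2+2k$. By the Schwartz–Zippel lemma, values drawn from a set of size $2(k^2+2k)$ make $T$ non-singular with probability at least $1/2$. The Prover makes $O(\log n)$ trials. On success,

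$$
B^{-1}=N\,K\,\Omega\,T^{-1}K'.
\tag{4}
$$

Let $Z$ be the $k\times k$ shift, with $Ze_i=e_{i+1}$ and $Z^k=0$. The matrix $T-ZTZ^T$ vanishes outside its first row and column. This matrix and $T^{-1}-Z^TT^{-1}Z$ are the two Schur complements of $\left[\begin{smallmatrix}T&Z\\Z^T&T^{-1}\end{smallmatrix}\right]$, so they have the same rank. Hence $T^{-1}-Z^TT^{-1}Z=GG'$, where $G$ is $k\times2$ and $G'$ is $2\times k$. We obtain

$$
K=\sum_{i\ge0}C^i(ve_0^T)(Z^T)^i,\qquad
K'=\sum_{i\ge0}Z^i(e_0u^T)C^i,\qquad
T^{-1}=\sum_{i\ge0}(Z^T)^i\,GG'\,Z^i .
$$

In each sum the terms with $i\ge k$ vanish. A sum $\Sigma_r=\sum_{i<r}X^iYX'^i$ satisfies $\Sigma_{2r}=\Sigma_r+X^r\Sigma_rX'^r$, so each of the three takes $O(\log n)$ gates.

The sequence Inv consists of these sums followed by (4). Its advice is $N$, $ve_0^T$, $e_0u^T$, $G$ and $G'$, and its fixed inputs are $Z$ and $\Omega$. Computing the advice and the gates takes polylogarithmically many products and eliminations of order $k$. The remaining costs come from Lemmas 1 and 3. ∎

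## 3 Dynamic certificate for the inverse

Let $n=2^\nu$. A *step* adds values to at most four entries of an $n\times n$ matrix, and $W_t$ denotes this matrix after $t$ steps. A *query* specifies $x,y\in S^m$ and asks for the value at $(x,y)$ of the extension of $W_t^{-1}$. Taking $x,y\in H^m$ gives the entries of $W_t^{-1}$. The other points will serve in Section 4.

### 3.1 Checkpoints

A *node* is a pair $(j,\tau)$, where $0\le j\le2\nu$ is its *level* and $\tau\ge0$ is a multiple of $2^j$. If $j<2\nu$, its *parent* is $(j+1,\tau')$, with

$$
\tau'=\max\{0,\ 2^{j+1}(\lfloor\tau/2^{j+1}\rfloor-1)\}.
$$

We have $0\le\tau-\tau'\le3\cdot2^j$. Thus $W_\tau-W_{\tau'}$ is a sum of at most $k_j=12\cdot2^j$ single entries. The nodes carry the following data.

- **Level $2\nu$.** The plain leaf $W_\tau$. It is computed from the previous node of this level and the $n^2$ steps in between.
- **Levels $\nu\le j<2\nu$.** The sparse matrix $W_\tau-W_{\tau'}$. A node of level $\nu$ also carries an advice for $W_\tau$.
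- **Levels $j<\nu$.** Sparse matrices $U_j$ and $V_j$, of sizes $n\times k_j$ and $k_j\times n$, with $W_\tau-W_{\tau'}=U_jV_j$. Adding $\gamma$ at position $(a,b)$ contributes a column $\gamma e_a$ to $U_j$ and a row $e_b^T$ to $V_j$; unused columns and rows are zero. The node also carries an advice for $I+V_jW_{\tau'}^{-1}U_j$.

A node with an advice also holds the identity matrix of the corresponding order, as a sparse matrix. The Verifier builds everything except the advice from the steps themselves. He rejects an advice that is late or has the wrong format, and otherwise stores it unchecked.

Nodes with $\tau=0$ are built during the setup. Any other node is built during steps $\tau,\dots,\tau+2^j-1$, in three equal phases: the Prover computes, she sends the advice, and the Verifier prepares. The work of each phase is spread evenly, and a phase may occupy a fraction of a step.

The parent is ready when this construction starts, because $\tau'=0$ or $\tau'+2^{j+1}\le\tau$. So at the end of step $t$, the node $(0,t)$ and all its ancestors are ready. An ancestor of level $j$ is less than $3\cdot2^j$ steps older than any of its descendants. It therefore suffices to keep $O(1)$ nodes per level and the last $O(n^2)$ steps.

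### 3.2 Block LDU decomposition of the history

Write $(j,\tau_j)$ for the node $(0,t)$ and its ancestors. Suppose for now that $M_j=W_{\tau_j}^{-1}$ exists for $0\le j\le\nu$. For $0\le j<\nu$ put

$$
P_j=M_{j+1}U_j,\qquad Q_j=V_jM_{j+1},\qquad \Gamma_j=(I+V_jP_j)^{-1},\qquad R_j=\Gamma_jQ_j .
$$

By the Woodbury identity, once $M_{j+1}$ exists, $M_j$ exists if and only if $\Gamma_j$ does, and

$$
M_j=M_{j+1}-P_jR_j.
\tag{5}
$$

We treat the query as a node of level $-1$, with $k_{-1}=1$, the row $V_{-1}=(\ell_a(x))_{a<n}$ and the column $U_{-1}=(\ell_b(y))_{b<n}$. These are plain leaves. Indeed, $n$ and $h$ are powers of two, so the indices below $n$ form a Cartesian product of digit sets. Hence $\sum_{a<n}\ell_a(x)\ell_a(r)$ is a product of $m$ sums of at most $h$ terms.

For $-1\le i,j<\nu$, and for $j<l<\nu$, define

$$
C_{ij}=V_i\,M_{\max(i,j)+1}\,U_j,\qquad D_{lj}=\Gamma_l\,C_{lj}.
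$$

The answer to the query is $C_{-1,-1}$. For $l>i$ we have

$$
C_{il}=V_iP_l,\qquad C_{li}=Q_lU_i,\qquad D_{li}=R_lU_i .
\tag{6}
$$

Summing (5) gives, for every $q$ with $\max(i,j)<q\le\nu$,

$$
C_{ij}=(V_iM_q)\,U_j-\sum_{\max(i,j)<l<q}C_{il}\,D_{lj}.
\tag{7}
$$

For $q=\nu$, these are the formulas of block Gaussian elimination on (1), with $A_0=W_{\tau_\nu}$.

The *program of the query* is the following. It is defined for any steps and any stored advice.

1. Obtain $W_{\tau_\nu}$ as the sum of the matrices carried by levels $\nu,\dots,2\nu$. Set $M_\nu=\mathrm{Inv}(W_{\tau_\nu})$.
2. For $s=\nu-1,\dots,-1$, obtain all $C_{ij}$ with $\max(i,j)=s$ by (7) with $q=\nu$. Then, if $s\ge0$, set $\Gamma_s=\mathrm{Inv}(I+C_{ss})$ and $D_{sj}=\Gamma_sC_{sj}$ for $j<s$.
3. Form the *residuals* $W_{\tau_\nu}M_\nu-I$ and $(I+C_{ss})\Gamma_s-I$, for $0\le s<\nu$.

This program has $O(\log^3n)$ gates.

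**Lemma 5.** *Whatever the advice, if all residuals vanish, then $W_t$ is non-singular and the gate $C_{-1,-1}$ is the answer to the query.*

*Proof.* The first residual shows that $W_{\tau_\nu}$ is non-singular and that the gate $M_\nu$ is its inverse. Suppose that $W_{\tau_l}$ is non-singular for $s<l\le\nu$, and that the gates of all stages $l>s$ have their intended values. By (7), so do the gates $C_{ij}$ of stage $s$. If $s\ge0$, the residual of this stage shows that $I+C_{ss}$ is non-singular and that the gate $\Gamma_s$ is its inverse. Then the $D_{sj}$ are correct, and $W_{\tau_s}$ is non-singular by the Woodbury identity. Descending induction reaches $s=-1$. ∎

### 3.3 Inverse certificate

| Prover | | Verifier |
|---|:-:|---|
| $\sigma=C_{-1,-1}$ | $\xrightarrow{\ \sigma\ }$ | |
| | **repeat** $\lceil c\log_2n\rceil$ times | |
| | $\xleftarrow{\ z\ }$ | $z$ uniform in $S^{2m}$ |
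| | Protocol 2 | $\widetilde C_{-1,-1}(0,0)\overset?=\sigma$, and $\widetilde B(z)\overset?=0$ for each residual $B$ |

*Protocol 3: Query to the inverse.*

**Theorem 2.** *Fix $\varepsilon>0$ and $c>0$. For $\delta$ small enough, the following holds.*

1. *If all the $W_t$ are non-singular, the honest Prover fails with probability at most $n^{-c}$ per step, and likewise for the setup.*
2. *Whatever happened earlier, if $W_t$ is singular or $\sigma$ is wrong, Protocol 3 accepts with probability at most $n^{-c}$.*
3. *A step or a query costs, in the worst case, polylogarithmic communication, $O(n^\varepsilon)$ Verifier time and $O(n^{\rho+\varepsilon})$ Prover time. Both parties use $O(n^{2+\varepsilon})$ memory.*
4. *The setup costs $O(n)$ communication, $O(n^{\omega+\varepsilon})$ Prover time and $O(n^{2+\varepsilon})$ Verifier time. The last bound becomes $O(n^{1+\varepsilon})$ if $W_0$ is given as a list of $O(n)$ entries.*

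*Proof.* If the Prover is honest, all the matrices she has to invert are non-singular. Unless a search in Lemma 4 fails, the residuals vanish and Protocol 2 accepts. The setup and each step start $O(\log n)$ searches, each on a matrix that is already fixed. Using that lemma with $c+1$ proves the first statement.

Now let the Prover be dishonest, and let $W_t$ be singular or $\sigma$ wrong. By Lemma 5, either the claim on $C_{-1,-1}$ is false or some residual $B$ is nonzero. In the second case $\widetilde B(z)\ne0$, except with probability at most $2m/\lambda$. By Theorem 1, each repetition accepts with probability at most $1/2$. This proves the second statement.

*Verifier and communication.* By Lemmas 1, 3 and 4, a node of level $j$ costs the Verifier $O^*(2^j)$, and its advice has size $O(2^j)$. These costs are spread over $2^j$ steps, and only one node per level is under construction at any time. A query has polylogarithmic cost by Theorem 1.

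*Prover's tables.* Assign each operand of a product to the node of lowest level on which it depends. It is then determined by that node and its ancestors, and it is tabulated once, when the node is built.

Besides the gates internal to Lemmas 3 and 4, level $\nu$ owns $W_{\tau_\nu}$ and $M_\nu$. A level $i<\nu$ owns $U_i$, $V_i$, $V_iM_\nu$ and $I+C_{ii}$ (or $C_{ii}$ itself if $i=-1$), together with $C_{il}$, $C_{li}$ and $D_{li}$ for $l>i$. Each of these has $O(2^in)$ entries. Once they are known, their tables and the sparse matrices of the node cost $O^*(2^in)$. The sequence Inv adds $O^*(2^{i\omega})$ for $0\le i\le\nu$. Nodes of level $i>\nu$ cost $O^*(2^in)$ by Lemmas 1 and 3. Per step, all this amounts to $O^*(n^{\omega-1})$.

*Computing the operands.* Let $\alpha\le\beta$ attain the minimum in (2), and put $j_1=\lfloor\alpha\nu\rfloor$ and $j_2=\lfloor\beta\nu\rfloor$. The Prover also stores, with their tables:

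- $M_j$, in nodes of level $j_2\le j\le\nu$;
- $P_j$, $Q_j$ and $R_j$, in nodes of level $j_1\le j<\nu$.

Every row of a $V_i$ and every column of a $U_i$ is a multiple of $(\ell_a(\xi))_{a<n}$ for some $\xi\in S^m$. So if $B$ has a table, each entry of $V_iB$, $BU_j$ or $V_iBU_j$ costs one table access. In time $O^*(2^in)$, a node of level $i$ thus obtains $V_iM_\nu$ and, by (6), the matrices $C_{il}$, $C_{li}$ and $D_{li}$ for all $l>i$ with $l\ge j_1$. The rest of its work depends on its level.

*(a) Levels $j_2\le i<\nu$.* The matrices $P_i$, $Q_i$ and $C_{ii}$ are read from the table of $M_{i+1}$. Lemma 4 provides $\Gamma_i$. Then $R_i$ and $M_i$ follow from their definition and from (5). This takes $O(2^i/n^\beta)$ products of shape at most $(n,n^\beta,n)$. The cost per step is $O^*(n^{\omega(1,1,\beta)-\beta})$, which also covers the table of $M_i$.

*(b) Levels $j_1\le i<j_2$.* By (5) and (6),

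$$
P_i=M_{j_2}U_i-\sum_{i<l<j_2}P_lD_{li},\qquad
Q_i=V_iM_{j_2}-\sum_{i<l<j_2}C_{il}R_l .
$$

Then $C_{ii}=V_iP_i$ and $R_i=\Gamma_iQ_i$. The products not read from tables have dimensions $n$, $O(n^\beta)$ and $k_i$, in some order. Each splits into $O(2^i/n^\alpha)$ products with dimensions at most $n$, $n^\beta$ and $n^\alpha$. The cost per step is $O^*(n^{\omega(1,\alpha,\beta)-\alpha})$.

*(c) Levels $-1\le i<j_1$.* For $l=j_1-1,\dots,i$, compute $C_{il}$ and $C_{li}$ by (7) with $q=j_2$. If $l>i$, compute also $D_{li}=\Gamma_lC_{li}$. Every factor either belongs to an ancestor or has already been computed. Since $k_l=O(n^\alpha)$ and all inner dimensions are $O(n^\beta)$, classical multiplication costs $O^*(k_in^{\alpha+\beta})$. This is $O^*(n^{\alpha+\beta})$ per step or per query.

Splitting a square product into $n^{1-\beta}$ rectangular ones shows that $\omega-1\le\omega(1,1,\beta)-\beta$. Hence $1\le\omega-1\le\rho$. Including the $O^*(n)$ operations of Protocol 2, the Prover's total is $O^*(n^\rho)$. Each of the $O(\log n)$ retained nodes occupies $O^*(n^2)$ memory.

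*Setup.* For $\tau=0$ all differences are zero, and at levels $\nu\le j<2\nu$ we represent them by a single zero entry. The Prover performs polylogarithmically many products and eliminations of order $O(n)$, using fast multiplication throughout. The advice has total size $O(n)$. The Verifier spends $O^*(n^2)$ on $W_0$ and $O^*(n)$ on all other nodes. If $W_0$ has $O(n)$ entries, it is represented as a sparse matrix instead.

It remains to choose $\delta$ so that every factor $n^{O(\delta)}$ is at most $n^\varepsilon$. ∎

**Remark 1.** The only factor hidden in the Verifier's costs is $\lambda^{O(m)}(h\log n)^{O(1)}$. Choosing $\log_2h=\lceil\sqrt{\log n\log\log n}\,\rceil$ makes both his time and the communication $2^{O(\sqrt{\log n\log\log n})}$ per operation, here and in Section 4.

## 4 Dynamic certificates for rank profiles

### 4.1 Zero intervals

Lexicographic minimality amounts to the vanishing of long runs of entries. Queries outside $H^m$ certify such a run without reading it.

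**Lemma 6.** *In the setting of Theorem 2, suppose that $W_t$ is non-singular. With polylogarithmically many random queries, one can test whether a row or a column of $W_t^{-1}$ vanishes on a given interval. If it does, all the answers are zero. Otherwise some answer is nonzero, with probability at least $1-n^{-c}$.*

*Proof.* Consider row $a$; columns are treated symmetrically. The interval is a disjoint union of at most $2hm$ blocks, each consisting of all indices with prescribed leading digits. For each block, query $(a,y)$, where $y$ has these leading digits and its other coordinates are uniform in $S$.

As a function of the free coordinates, the answer is the polynomial of degree less than $h$ in each variable that interpolates the entries of the block. It is zero if the block is zero. Otherwise it vanishes with probability at most $m/\lambda\le1/2$. Repeat $\lceil c\log_2n\rceil$ times. ∎

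To certify a zero interval, the Verifier draws these queries after the interval has been announced, and runs Protocol 3 on each with $\sigma=0$. The Prover can also run the test alone. By binary search she then finds the first or last nonzero entry in an interval, with polylogarithmically many queries.

### 4.2 Column or row rank profile and determinant certificate

Now let $n$ be arbitrary, and let $A\in\mathbb F^{n\times n}$ have any rank. Put $\widehat A=[\,A\ \ I_n\,]$. The Verifier maintains a set $J$ of $n$ independent columns of $\widehat A$, and the determinant $\Delta$ of these columns in increasing order. Both parties apply Section 3 to

$$
W=\begin{bmatrix}D&G\\ \widehat A&0\end{bmatrix},
$$

padded with an identity block so that its order is a power of two. Here $D$ is the diagonal matrix of order $2n$ with $D[b,b]=1$ for $b\notin J$ and $D[b,b]=0$ for $b\in J$. The columns of $G$ are the vectors $e_a$, $a\in J$, in any order.

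The equation $Dx+Gy=f$ prescribes $y$ and the coordinates of $x$ outside $J$. The value of $\widehat Ax$ then determines the other coordinates of $x$. So $W$ is non-singular.

Let $X$ be the leading $2n\times2n$ block of $W^{-1}$. Its columns indexed by $J$ are zero. For $b\notin J$, its column $x_b$ is the unique vector of $\ker\widehat A$ that is supported on $J\cup\{b\}$ and has coordinate $1$ at $b$.

If $a\in J$ and $X[a,b]\ne0$, then $(J\setminus\{a\})\cup\{b\}$ is again independent. The operation $\mathrm{Exchange}(a,b)$ replaces $J$ by this set. It changes two entries of $D$ and two of $G$, so it is one step. It also sets

$$
\Delta\leftarrow(-1)^{s+1}X[a,b]\,\Delta,
\tag{8}
$$

where $s$ is the number of elements of $J$ strictly between $a$ and $b$. This is correct because column $a$ has coefficient $-X[a,b]$ in the expansion of column $b$, and $s$ transpositions restore the order. The kernel vectors become

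$$
x_a=\frac{x_b}{X[a,b]},\qquad
x_{b'}\leftarrow x_{b'}-\frac{X[a,b']}{X[a,b]}\,x_b\quad\text{for the other }b'\notin J .
\tag{9}
$$

The setup uses the non-interactive certificate of [11, §2.2]. The Prover sends a factorization $\widehat A=PLE$, computed by [15]. Here $P$ is a permutation matrix, $L$ is unit lower triangular, and $E$ is in row echelon form with $n$ pivots. The Verifier checks these shapes, and checks the product with $O(\log n)$ Freivalds tests [13]. He takes for $J$ the pivot columns, and for $\Delta$ the product of $\det P$ and the pivots. If $A=0$, he simply takes $J=\{n,\dots,2n-1\}$ and $\Delta=1$.

In Protocol 4, entries of $X$ are certified by Protocol 3, and zero intervals as in Section 4.1.

| Phase | Prover | | Verifier |
|---|---|:-:|---|
| 1, only if $j\in J$ | $b$: first nonzero position in row $j$ of $X$ | $\xrightarrow{\ b,\ X[j,b]\ }$ | Certify $X[j,b]$, check that it is nonzero, and certify that the row vanishes before $b$. Do $\mathrm{Exchange}(j,b)$. |
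| 2 | | | Add $\gamma$ to $W[2n+i,j]$. |
| 3 | $a$: last nonzero position in column $j$ of $X$ | $\xrightarrow{\ a,\ X[a,j]\ }$ | Certify $X[a,j]$, check that it is nonzero, and certify that the column of $X$ vanishes after $a$. If $a\ne j$, do $\mathrm{Exchange}(a,j)$. |
| Result | | | The profile is $J\cap[0,n)$ and the rank is its size. The determinant is $\Delta$ if the rank is $n$, and $0$ otherwise. |

*Protocol 4: Adding $\gamma$ to $A[i,j]$.*

**Theorem 3.** *Fix a field, $\varepsilon>0$ and $c>0$. There is a sound and complete dynamic certificate for an $n\times n$ matrix under arbitrary entry updates, with the following properties.*

*After each update the Verifier holds the rank, the determinant, and the row and column rank profiles, the latter as arrays updated in place. When the matrix is non-singular, he may query any entry of its inverse.*

*Each update or query costs, in the worst case, polylogarithmic communication and rounds, $O(n^\varepsilon)$ Verifier time and $O(n^{\rho+\varepsilon})$ Prover time. Both parties use $O(n^{2+\varepsilon})$ memory.*

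*The setup costs $O(n^2)$ communication, $O(n^{\omega+\varepsilon})$ Prover time and $O(n^{2+\varepsilon})$ Verifier time. The last bound becomes $O(n^{1+\varepsilon})$ if the initial matrix is zero.*

*Proof.* We first show that $J$ remains the column rank profile of $\widehat A$ as long as every accepted statement is true. Call a column $b\notin J$ *good* if $x_b$ vanishes after position $b$. If $J$ is the column rank profile, all columns outside $J$ are good. Conversely, a good column depends on earlier columns, so it lies outside the profile. If all columns outside $J$ are good, the profile is therefore contained in $J$, and it equals $J$ because both have size $n$.

Suppose that all columns outside $J$ are good before an update.

- In phase 1, formula (9) modifies $x_{b'}$ only when $X[j,b']\ne0$, hence only for $b'>b$. Since $x_b$ vanishes after $b$, these columns stay good. After this phase, $j\notin J$ and all other columns outside $J$ are good.
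- Phase 2 changes only column $j$ of $\widehat A$. It affects neither the independence of $J$, nor $\Delta$, nor any $x_{b'}$ with $b'\ne j$.
- In phase 3 we have $a\ge j$, since $X[j,j]=1$. If $a=j$, then $j$ is good. Otherwise $a\in J$, and the new $x_a$ is a multiple of $x_j$, so $a$ becomes good. Any other $x_{b'}$ is modified only when $X[a,b']\ne0$. This forces $b'>a$, so $b'$ stays good.

The invariant is thus restored. The column rank profile of $A$ is the part of that of $\widehat A$ in $[0,n)$, and $\Delta$ is correct by (8). If $A$ is non-singular, then $J=[0,n)$ and $A^{-1}[a,b]=W^{-1}[a,2n+b]$. A second instance, on $A^T$, gives the row rank profile.

If the Prover is honest, the index $b$ of phase 1 exists. Otherwise all columns of $\widehat A$ except column $j$ would lie in the span of the columns in $J\setminus\{j\}$. This is impossible, since they include $I_n$. Moreover, $W$ is non-singular after every step. So she is rejected only if a search for advice or one of her own tests from Lemma 6 fails. Both use fresh coins on a matrix that is already fixed.

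If the Prover is dishonest, a wrong output requires the acceptance of a false statement. The first such statement is the initial factorization, a value of a query, or a zero interval. Each of these is tested with coins drawn after it is stated. The error bounds of Freivalds' test, Theorem 2 and Lemma 6 therefore hold for every choice of earlier operations and messages.

An operation involves polylogarithmically many of these events. Using all the components with $c+1$ in place of $c$ gives soundness and completeness.

Finally, an update consists of at most three steps and polylogarithmically many queries in each instance. The Verifier keeps $J$ in an array with a binary tree of counts, which gives the number $s$ of (8) in time $O(\log n)$. The costs follow from Theorem 2. ∎

### 4.3 Rank profile matrix and graph certificates

The rank profile matrix cannot be kept explicitly in sublinear time under arbitrary updates. For the upper bidiagonal matrix of ones it is the identity, and setting the first entry to zero turns it into the superdiagonal. It can, however, be certified while the matrix is being produced.

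**Corollary 1.** *Let the rows of $A\in\mathbb F^{n\times n}$ arrive in order, row $i$ as a list of its $z_i$ nonzero entries. After the setup of Theorem 3 for the zero matrix, row $i$ of $\mathcal R_A$ can be certified before the next row is known. This costs $O((z_i+1)n^\varepsilon)$ for the Verifier and $O((z_i+1)n^{\rho+\varepsilon})$ for the Prover.*

*Proof.* Insert the entries one by one. Rows $0,\dots,i$ of $A$ have the same column rank profile as rows $0,\dots,i$ of $\mathcal R_A$, namely the set of columns in which the latter contain a one. Row $i$ of $\mathcal R_A$ therefore marks the net change of the column rank profile during the $z_i$ insertions. The Verifier reads it from the $O(z_i)$ exchanges. ∎

The standard algebraic reductions for dynamic graphs [21, 22] also carry over. They use random edge weights, so they need a restriction on the updates that Theorem 3 does not.

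**Corollary 2.** *Consider a graph on $n$ vertices under edge insertions and deletions. Assume that the sequence of operations is independent of the Verifier's coins. Then the size of a maximum matching in an undirected graph, and reachability queries in a directed graph, can be certified against an unbounded Prover. The costs and the error bound are those of Theorem 3 for an arbitrary initial matrix.*

*Proof.* Work modulo a prime of $O(\log n)$ bits that exceeds $n^{c+2}$. The Verifier gives each edge an independent uniform weight when it appears.

For matchings, maintain the skew-symmetric matrix of the weights. With indeterminate weights, its rank is twice the size of a maximum matching [18].

For reachability, maintain $I-Y$, where $Y$ is the weighted adjacency matrix. With indeterminate weights, its determinant has constant term $1$. The $(a,b)$ entry of its inverse is the generating series of the walks from $a$ to $b$. This series is nonzero exactly when $b$ is reachable from $a$, because the monomial of a simple path has coefficient $1$.

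Each answer is thus correct unless one of at most two fixed nonzero polynomials of degree at most $n$ vanishes at the weights. This happens with probability at most $2n^{-c-1}$. Apply Theorem 3 with $c+1$. ∎
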